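# Efficient Two-Step and Three-Step Estimation of a Conditional Density at a Point

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A conditional density is often easier to estimate once its location and scale have been removed. This paper finds the exact asymptotic cost of having to estimate them. The model is $Y=m(X)+\sigma(X)e$, where $X$ has $d$ coordinates and the density $g$ of $e$ may depend on $q\le d$ of them. The target is $f(y\mid x)$ at an interior point.

The kernel estimator is due to Rosenblatt (1969), and Hyndman, Bashtannyk and Grunwald (1996) added a mean adjustment. Hansen (2004) stated, with a sketch of proof, that for $d=q=1$ and smooth $m$ the adjusted estimator has the limit distribution of an oracle who knows $m$. He left open reduced conditioning sets, an estimated variance, and local linear fitting. Related adjustments are studied by Van Keilegom and Veraverbeke (2002), Veraverbeke, Gijbels and Omelka (2014), and Huang and Zhou (2020). Efromovich (2005) and Samb (2011) estimate a marginal error density from residuals. Efromovich (2007) finds sharp constants for integrated risk when smoothness is imposed on $f$ itself. We know of no exact pointwise efficiency bound for the present model.

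We assume that $m$ and $\sigma$ have Hölder exponents $\alpha_l>0$, and that $g$ has exponent $\beta>1$ in the error and exponents $\gamma_l>0$ in the covariates. The design density is positive and continuous. The errors have slightly more than two moments, or four if $\sigma$ is estimated. The data are rapidly mixing and satisfy a local dependence condition. Set

$$A_1=2+\sum_{l=1}^d\frac1{\alpha_l},\qquad A_2=2+\frac1\beta+\sum_{l=1}^q\frac1{\gamma_l},\qquad A=\max(A_1,A_2).$$

Theorem 1 gives a modification of Hansen's estimator which is asymptotically normal at rate $n^{-1/A}$ for all such dimensions and exponents. It covers his three extensions together. Theorem 2 identifies the exact local asymptotic minimax risk, for squared error among other losses, and shows that it is attainable. Theorem 3 gives a formula for the shortest equal-tailed confidence interval of fixed length. These two bounds hold around i.i.d. laws in the interior of the model with $f(y\mid x)>0$ and a continuous, square-integrable score. At such laws, if $f(y\mid x)$ has a nonzero derivative in the estimated location or scale, the oracle can be matched if and only if $A_1<A_2$. Both reduced conditioning sets mentioned by Hansen have $A_1=A_2$, where the oracle's rate is attainable but its constant is not.

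Several ideas are borrowed. Linton and Xiao (2007) and Jin, Su and Xiao (2015) adapt regression estimators to an unknown error density. Orthogonal corrections with sample splitting are as in Chernozhukov et al. (2018), and rounding preliminary estimates is Le Cam's device. The rescaled Gaussian problem follows Low (1992) and Donoho and Low (1992). The interval theory follows Huber (1968), Donoho (1994) and Armstrong and Kolesár (2018). Gaussian risks can also be transferred by asymptotic equivalence, which requires a minimum smoothness (Nussbaum, 1996). Young (2026) obtains exact pointwise regression risks as $d\to\infty$. We use a localization operator (Lemma 3) which works for all exponents in fixed dimension. Its average of nested cutoffs is adapted from De Giorgi's slicing argument.

The exponents, the Hölder radii and the conditioning set are taken as known, and $m$ and $\sigma$ share their exponents. The optimal tuning is an existence result, and we make no claim about small samples.

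Section 2 gives the assumptions. Sections 3 and 4 define the estimators, Section 5 states the bounds, Section 6 compares them with the oracle, and Section 7 describes the tuning. The Appendix contains the proofs.

## 2 Framework

The observations $(Y_i,X_i)\in R\times R^d$ are strictly stationary, and $Z_i$ consists of the first $q\ge0$ coordinates of $X_i$. Fix $y$, a compact box $\mathcal X$, and an interior point $x$ with subvector $z$. Generic values of $X_i$ and $Z_i$ are written $\xi$ and $\zeta$. When $X_i\in\mathcal X$,

$$Y_i=m(X_i)+\sigma(X_i)e_i,$$

and $e_i$ has density $g(\cdot\mid Z_i)$ given $X_i$. Other observations are not modelled and are left out of all sums. Let $p$ be the density of $X_i$ on $\mathcal X$, and let $p_Z$ be its integral over the last $d-q$ coordinates.

We treat two versions together.

- Two steps: $k=1$, $\theta=m$, $\sigma\equiv1$, $a(t)=1$ and $\rho(t)=t$.
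- Three steps: $k=2$, $\theta=(m,\sigma)^\top$, $a(t)=(1,t)^\top$ and $\rho(t)=(t,(t^2-1)/2)^\top$.

In both, $\int\rho(t)g(t\mid\zeta)dt=0$. Put $e=(y-m(x))/\sigma(x)$ and $G(t\mid\zeta)=-\partial_t\{a(t)g(t\mid\zeta)\}$. When used as numbers, $f,g,G,\sigma,p,p_Z$ are evaluated at $y,e,x,z$. Thus $f=g/\sigma$, and its derivative in $\theta(x)$ is $\lambda=G/\sigma^2$.

For a vector $s$ of positive exponents let $\underline s_l=\lceil s_l\rceil-1$. Let $N_l(u)$ be the supremum of

$$\frac{|\partial_l^{\underline s_l}u(t)-\partial_l^{\underline s_l}u(t')|}{|t-t'|^{s_l-\underline s_l}}$$

over pairs which differ only in coordinate $l$, and let $N(u)=\max_lN_l(u)$. The class $\mathcal H(s,L)$ consists of the continuous $u$ with $N_l(u)\le L_l$ for all $l$, where the radii $L_l$ are positive. Let $\Pi_s$ be the polynomials of degree at most $\underline s_l$ in coordinate $l$.

**Assumption 1** *For fixed constants, with $\beta>1$ and $0<\nu\le1$:*

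*(a) $\theta_j\in\mathcal H(\alpha,L_j)$ for $j\le k$, and $g\in\mathcal H((\beta,\gamma),L_g)$.*

*(b) The functions $|m|$, $\sigma$, $1/\sigma$, $g$ and $\int|t|^{2k+\nu}g(t\mid\cdot)dt$ are bounded by $C_0$.*

*(c) The functions $p$ and $1/p$ are bounded by $C_0$, and $p$ has a fixed modulus of continuity.*

*(d) The strong mixing coefficients are bounded by a fixed sequence which decays faster than every power. In addition, one of the following holds.*

- *(i) The density of $e_i$ given $X_i$ and all earlier observations is $g(\cdot\mid Z_i)$.*
- *(ii) For $j\ge1$ and all sets $S$, the probabilities $P(X_j\in S\mid X_0)$, $P(e_j\in S\mid X_0,Y_0)$ and, if $A_1=A_2$, $P(e_0\in S\mid X_j)$ are at most $C_0(\operatorname{diam}S)^\nu$.*

Let $\mathcal P$ be the class of such laws. Condition (i) covers independent data and correctly specified autoregressions.

We call estimation of $\theta$ step 1 and estimation of $g$ step 2. Let $r_j=n^{-1/A_j}$ and $r=n^{-1/A}$. Step $j$ is *active* if $A_j=A$. The bandwidths are

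$$h_l=r_1^{1/\alpha_l},\qquad b_0=r_2^{1/\beta},\qquad b_l=r_2^{1/\gamma_l}\quad(1\le l\le q).$$

With $\bar h=\prod h_l$ and $\bar b=\prod_{l\ge1}b_l$, we have $n\bar hr_1^2=nb_0\bar br_2^2=1$.

## 3 Infeasible Estimators

Let $n_0=\lfloor n/\log n\rfloor$. The first block of the sample is $i\le n_0$, the second is $2n_0<i\le3n_0$, and the main block is $i>4n_0$.

Our kernels are a $k\times k$ matrix $W$ of functions in $C_c^\infty(R^d)$ and a function $K\in C_c^\infty(R^{1+q})$. They satisfy $\int W\pi=\pi(0)$ on $\Pi_\alpha^k$ and $\int K\pi=\pi(0)$ on $\Pi_{(\beta,\gamma)}$. Bandwidth constants are absorbed into them. Append $C_c^\infty$ rows to obtain $\mathbf W$ and $\mathbf K$ such that $\int\mathbf W\pi$ and $\int\mathbf K\pi$ list all coefficients of $\pi$.

Put $U_{1i}=(X_i-x)/h$ and $U_{2i}=(Z_i-z)/b$, coordinatewise. Given responses $V_{1i}$ and $V_{2i}$, fit polynomials $\pi_1$ and $\pi_2$ on the main block by solving

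$$\sum_i\mathbf W(U_{1i})\pi_1(U_{1i})=\sum_i\mathbf W(U_{1i})V_{1i},\qquad \sum_i\int(\mathbf K\pi_2)(t,U_{2i})\,dt=\sum_iV_{2i}.\tag{1}$$

The fitted values are $\pi_1(0)$ and $\pi_2(0)$, or zero if the system is singular.

Fix $\psi\in C_c^\infty(R;R^k)$ and define

$$\mu(\zeta)=\int\psi(t)g(t\mid\zeta)dt,\qquad D(\zeta)=\int\psi'(t)a(t)^\top g(t\mid\zeta)dt,\qquad D=D(z),$$

$$\phi(t,\zeta)=(I-D)\rho(t)+\psi(t)-\mu(\zeta),\qquad\Omega=\int\phi(t,z)\phi(t,z)^\top g(t\mid z)dt.$$

Let $\theta^*$ and $g^*$ be the fitted values for the responses

$$V_{1i}^*=\theta(X_i)+\sigma(X_i)\phi(e_i,Z_i),\qquad V_{2i}^*=\frac1{b_0}\mathbf K\Big(\frac{e_i-e}{b_0},U_{2i}\Big).$$

Then $g^*/\sigma$ is the oracle estimator of $f$. The estimator $\theta^*$ corresponds to least squares when $\psi=0$, and to local likelihood when $\psi$ is close to the normalized score.

## 4 Feasible Estimator

We need three sets of preliminary estimates.

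1. On the first block, regress $Y_i$, and $Y_i^2$ if $k=2$, on $\Pi_\alpha$ over the window $|X_{il}-\xi_l|\le h_l$. The fitted moments give $\tilde\theta(\xi)$. Let $\tilde e_i$ and $\tilde e$ be $e_i$ and $e$ computed with $\tilde\theta$, and write $\tilde\sigma=\tilde\sigma(x)$.
2. On the first block, compute Rosenblatt's estimator $\tilde f(\cdot\mid x)$ with a nonnegative $C_c^\infty$ kernel and all bandwidths $n^{-1/(d+4)}$. Obtain $\tilde D$ and $\tilde G$ by substituting $\tilde\sigma\tilde f(\tilde m(x)+\tilde\sigma t\mid x)$ for $g(t\mid z)$ and $\tilde e$ for $e$.
3. On the second block, regress $\psi(\tilde e_i)-\tilde D\rho(\tilde e_i)$ on $\Pi_\gamma$ over the window $|Z_{il}-\zeta_l|\le r_3^{1/\gamma_l}$, where $r_3=n^{-1/(A_2-1/\beta)}$. This gives $\tilde\mu(\zeta)$.

A regression fit is set to zero if its normalized moment matrix has an eigenvalue below $1/\log n$. Every estimate is truncated to the bounds implied by Assumption 1 and rounded to a multiple of $1/n$. Functions are held constant on the cells of a grid of mesh $n^{-1/\min(1,\alpha_l,\gamma_l)}$.

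Let $\hat\theta$ and $\hat g$ be the fitted values in (1) for

$$V_{1i}=\tilde\theta(X_i)+\tilde\sigma(X_i)\{(I-\tilde D)\rho(\tilde e_i)+\psi(\tilde e_i)-\tilde\mu(Z_i)\},$$

$$V_{2i}=\frac1{b_0}\mathbf K\Big(\frac{\tilde e_i-\tilde e}{b_0},U_{2i}\Big)-\tilde G^\top\rho(\tilde e_i)\int\mathbf K(t,U_{2i})dt.$$

The last term removes the first-order effect of using residuals. Our estimator is

$$\hat f=\tilde\sigma^{-1}\hat g+\tilde\sigma^{-2}\tilde G^\top(\hat\theta-\tilde\theta(x)).$$

**Theorem 1** *Under Assumption 1, uniformly over $\mathcal P$,*

$$\hat f-f=\lambda^\top(\theta^*-\theta(x))+\sigma^{-1}(g^*-g)+o_p(r).$$

*The bounded Lipschitz distance between the law of $(\hat f-f)/r$ and $N(B_1+B_2,\Gamma_1+\Gamma_2)$ tends to zero uniformly, where*

$$B_1=\frac{\lambda^\top}r\Big\{\int W(t)\theta(x+ht)dt-\theta(x)\Big\},\qquad\Gamma_1=\frac{\sigma^2}p\int\lambda^\top W\Omega W^\top\lambda,$$

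$$B_2=\frac1{r\sigma}\Big\{\int K(t_0,t)g(e+b_0t_0\mid z+bt)\,dt_0dt-g\Big\},\qquad\Gamma_2=\frac g{\sigma^2p_Z}\int K^2.$$

*The terms of an inactive step are omitted, and the remaining terms are bounded.*

In Hansen's setting $d=q=k=1$ and $\beta=\gamma=2$. Theorem 1 then gives the oracle limit at rate $n^{-1/3}$ for every $\alpha>1$, whereas his argument uses three derivatives of $m$. For $\alpha\le1$ it gives the limit which takes the place of the oracle's.

## 5 Efficiency Bounds

Call $P\in\mathcal P$ *regular* if the following hold:

- the observations are independent;
- the bounds in (a) and (b) hold with slack, and $g(e\mid z)>0$;
- the map $\zeta\mapsto G(\cdot\mid\zeta)/\sqrt{g(\cdot\mid\zeta)}$, with $0/0=0$, is continuous into $L_2$ near $z$.

The Fisher information is $\mathcal I=\int(GG^\top/g)(t\mid z)dt$. It is nonsingular, since $c^\top G(\cdot\mid z)=0$ would make the integrable function $c^\top a(t)g(t\mid z)$ constant. Let $\mathcal P_\epsilon(P)$ be the laws in $\mathcal P$ whose functions $\theta,g,p$ are uniformly within $\epsilon$ of those of $P$.

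Put $\Sigma_1=\sigma^2\mathcal I^{-1}/p$ and $\Sigma_2=g/p_Z$. Consider observing, in independent standard white noises,

$$d\mathbb Y_1=u\,dt+\Sigma_1^{1/2}d\mathbb W_1\ \text{ on }R^d,\qquad d\mathbb Y_2=w\,dt+\Sigma_2^{1/2}d\mathbb W_2\ \text{ on }R^{1+q}.\tag{2}$$

The parameter $v=(u,w)$ ranges over the set $\mathcal U$ of $C_c^\infty$ functions with $u_j\in\mathcal H(\alpha,L_j)$ and $w\in\mathcal H((\beta,\gamma),L_g)$. The target and the information norm are

$$\Lambda(v)=\lambda^\top u(0)+w(0)/\sigma,\qquad\|v\|^2=\int u^\top\Sigma_1^{-1}u+\int w^2/\Sigma_2.$$

The component of an inactive step is deleted throughout. Let the loss $\mathcal L(t)$ be either $|t|^\kappa$ with $\kappa\ge1$, or a bounded continuous nondecreasing function of $|t|$. Let $R(P)$ be the minimax risk for $\Lambda$ in (2). Estimators may be randomized.

**Theorem 2** *(a) For every regular $P$, every $\epsilon>0$ and all estimators $T_n$,*

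$$\liminf_n\sup_{\mathcal P_\epsilon(P)}E\mathcal L\big((T_n-f)/r\big)\ge R(P).$$

*(b) There is an estimator $\check f$, whose construction uses only the loss and the constants of Assumption 1, such that for every regular $P$*

$$\lim_{\epsilon\to0}\limsup_n\sup_{\mathcal P_\epsilon(P)}E\mathcal L\big((\check f-f)/r\big)=R(P).$$

We have no closed form for $R(P)$. For confidence intervals the bound is more explicit, and $\hat f$ itself attains it. Fix $0<\tau<1/2$ and let $\delta$ be the upper $\tau$ quantile of $N(0,1)$. Let $c_1$ and $c_2$ be the suprema of $\Lambda(v)$ over $v\in\mathcal U$ with $\|v\|\le1$, subject to $w=0$ and $u=0$ respectively. Thus $c_j=0$ for an inactive step. Define

$$\ell(P)=\delta^{2/A}\Big(c_1^{A/(A-1)}+c_2^{A/(A-1)}\Big)^{(A-1)/A}.$$

Write $\operatorname{err}(T,\ell)=\max\{\Pr(T-f>r\ell),\Pr(T-f<-r\ell)\}$.

**Theorem 3** *(a) If $P$ is regular, $\epsilon>0$ and $0\le\ell'<\ell(P)$, then all estimators satisfy*

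$$\liminf_n\sup_{\mathcal P_\epsilon(P)}\operatorname{err}(T_n,\ell')>\tau.$$

*(b) One can choose $\psi,W,K$ and $\hat\ell$ from the data so that $\limsup_n\sup_{\mathcal P}\operatorname{err}(\hat f,\hat\ell)\le\tau$. Moreover, for every regular $P$ and $\ell'>\ell(P)$, $\Pr(\hat\ell\le\ell')\to1$ uniformly on some $\mathcal P_\epsilon(P)$.*

## 6 Oracle Comparison

When $\theta$ is known, the same proofs apply with step 1 deleted, $r=r_2$, and $g^*$ in place of $\hat g$. Let $P$ be regular with $\lambda\ne0$, which is automatic if $k=2$. The ratio of the shortest feasible interval to the shortest oracle interval then tends to

$$1\ \text{ if }A_1<A_2,\qquad\big\{1+(c_1/c_2)^{A/(A-1)}\big\}^{(A-1)/A}>1\ \text{ if }A_1=A_2,\qquad\infty\ \text{ if }A_1>A_2.$$

The boundary case also has a strict cost under squared error, since independent priors on $u$ and $w$ make the two Bayes risks add.

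If all exponents equal two, the three cases are $d=q$, $d=q+1$ and $d\ge q+2$. Hansen conjectured a rate improvement for $(d,q)=(2,1)$. This is correct: the rate is $n^{-1/3}$, against $n^{-2/7}$ for direct smoothing. For $(d,q)=(1,0)$ he stated the oracle limit at rate $n^{-2/5}$. The rate is correct, but no estimator attains the oracle bound uniformly near $P$. When $k=1$, rescaling reduces $c_1$ and $c_2$ to the same extremal problem, and the ratio of lengths is exactly

$$\Big\{1+|g'(e)|^{5/3}\Big(\frac{L_1}{L_g}\Big)^{1/3}\Big(\frac{p_Z}{p\,g\,\mathcal I}\Big)^{2/3}\Big\}^{3/5}.$$

The bounds involve Fisher information even when $g$ depends on every covariate. For $k=1$, the least-squares choice $\psi=0$ multiplies the efficient value of $\Gamma_1$ by $\mathcal I\operatorname{var}(e_i\mid Z_i=z)$. This exceeds one unless $g(\cdot\mid z)$ is normal.

## 7 Kernel Selection

A *contrast* is a $C_c^\infty$ function, with values in $R^k$ for step 1, which integrates to zero against the polynomials of its step. A *rule* estimates $\Lambda$ in (2) by

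$$\lambda^\top\int Wd\mathbb Y_1+\sigma^{-1}\int Kd\mathbb Y_2+\Phi(\mathcal C,\Xi).$$

Here $\mathcal C$ is a finite vector of integrals of contrasts against the observations, $\Xi$ is an independent random vector with a fixed law, and $\Phi$ is bounded and Lipschitz. The rule also specifies, for each step, a compact box $Q$ containing the origin and the supports.

Adding a contrast to $K$, or to a row of $W$, gives another kernel. Each entry of $\mathcal C$ therefore has a sample version: $1/r$ times a difference between two versions of $\hat g$ or of a component of $\hat\theta$. The sample version of the rule is $\hat f+r\Phi(\hat{\mathcal C},\Xi)$.

Given a rule and a function $\psi$, replace $\mathcal I^{-1}$ by $\Omega$ in (2). Let $\bar R$ be the largest risk over all $v$ satisfying the Hölder bounds on $Q$. If $\Phi=0$, let $\bar\ell$ be the largest absolute bias plus $\delta$ standard deviations. Adding polynomials to $v$ does not affect the error, so $v$ may be taken bounded. Both criteria are thus continuous functions of $(\lambda,\sigma,p,p_Z,g,\Omega)$, and hence are continuous on $\mathcal P$.

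The uniform distance makes $\mathcal P$ separable. By Lindelöf's theorem, a single countable list of pairs (rule, $\psi$) achieves the infimum of $\bar R$ at every $P$, and likewise for $\bar\ell$. We estimate the criterion from the first block and select the best of the first $J$ pairs, with $J\to\infty$ slowly.

## 8 Appendix

The positive constants $C$ and $c$ do not depend on $n$ or on the law in $\mathcal P$. Write $x_n\preceq y_n$ if $x_n=O(n^\eta y_n)$ for every $\eta>0$, and $x_n\ll y_n$ if $x_n=O(n^{-c}y_n)$, both uniformly. Note that $r_3\ll r$, $r_2\ll b_0$, and $r_j\ll r$ for an inactive step.

We use two mixing inequalities (Fan and Yao, 2003, Section 2.6). Davydov's states that variables with mixing coefficient $\epsilon$ satisfy $|\operatorname{cov}(S,S')|\le C\epsilon^{1-1/i-1/j}\|S\|_i\|S'\|_j$ when $1/i+1/j<1$. That of Volkonskii and Rozanov concerns $J$ successive blocks separated with coefficient $\epsilon$. The characteristic function of their sum is within $16J\epsilon$ of the product of their characteristic functions.

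We also use some elementary facts about Hölder classes on a fixed compact box. Interpolating one coordinate at a time shows that $u$ is uniformly within $CN(u)$ of $\Pi_s$. The derivatives $\partial_l^ju$, $j\le\underline s_l$, are bounded by $C(\sup|u|+N(u))$. Bounded subsets of a Hölder class are therefore uniformly Hölder continuous, and their products lie in a Hölder class. Comparing $\partial_tg$ with a difference quotient shows that it is jointly Hölder continuous, with some exponent $0<\omega\le1$.

Let $\tilde\vartheta(\xi)$ collect the preliminary estimates from earlier blocks, evaluated at $\xi$ and at $x$. Let $E^\circ$ denote expectation when $(Y_i,X_i)$ is replaced by a copy independent of $\tilde\vartheta$. Let $E^\circ_X$ be its conditional version given $X_i$ and $\tilde\vartheta$.

**Lemma 1** *Let $F_i=F(Y_i,X_i,\tilde\vartheta(X_i))$, where $E|F(Y_i,X_i,\vartheta)|^{2+\nu/2}\le n^C$ for each possible value $\vartheta$. The average $\bar F$ over any one of the three blocks satisfies*

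$$E|\bar F-E^\circ(F_i\mid\tilde\vartheta)|^2\preceq n^{-1}E^\circ|F_i|^2+n^{-2}.$$

**Proof.** First hold $\tilde\vartheta$ fixed. Bound the covariances up to lag $n^\eta$ by Cauchy-Schwarz and the others by Davydov's inequality. This proves the claim when $\tilde\vartheta$ is independent of the block.

In general there are at most $n^C$ grid cells, with at most $n^C$ possible values on each. Expand the square over pairs of cells and pairs of values. Each term is an indicator determined by earlier blocks, times a function of the current block with $L_{1+\nu/4}$ norm at most $n^C$. The gap between blocks is $n_0$. By Davydov's inequality, the total expectation differs from its value under independence by less than any power of $n$. ■

Let $\Delta(\xi)=(\theta(\xi)-\tilde\theta(\xi))/\tilde\sigma(\xi)$, which is bounded, and $\Delta_i=\Delta(X_i)$. Then $\tilde e_i=e_i+a(e_i)^\top\Delta_i$ and $\tilde e=e+a(e)^\top\Delta(x)$. The moment restrictions and Taylor's theorem give

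$$\begin{aligned}E_X^\circ\rho(\tilde e_i)&=\Delta_i+O(|\Delta_i|^2),\\ E_X^\circ\{\psi(\tilde e_i)-\tilde D\rho(\tilde e_i)\}&=\mu(Z_i)+(D(Z_i)-\tilde D)\Delta_i+O(|\Delta_i|^2).\end{aligned}\tag{3}$$

**Lemma 2** *We have $\sup_\xi E|\Delta(\xi)|^2\preceq r^2$ and $E|\tilde D-D|^2+E|\tilde G-G|^2\ll1$. For each $\eta>0$, $E|\tilde\mu(\zeta)-\mu(\zeta)|\ll r$ uniformly in $|\zeta-z|\le n^{-\eta}$.*

**Proof.** Rounding and the grid contribute $O(1/n)$. The expected moment matrix of a window has eigenvalues bounded below, since one orthant of the window lies in $\mathcal X$. By Lemma 1 and Chebyshev's inequality, a first-block fit is set to zero with probability $\preceq r_1^2$.

Otherwise, subtract a polynomial which approximates the regression function, $m$ or $m^2+\sigma^2$, within $Cr_1$ on the window. The error is at most $Cr_1$ plus $\log n$ times the norm of the normalized sum of monomials times the remaining responses. That sum has mean $O(r_1)$ and variance $\preceq r_1^2$. With truncation, this proves the first claim.

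The numerator of $\tilde f(t\mid x)$, its derivative in $t$, and the denominator have variances $\preceq n^{-1/(d+4)}$. The ratios of their means are local averages of $f$ and $\partial_tf$, which are Hölder continuous. Now $\tilde G$ is a Lipschitz function of $\tilde\theta(x)$, $\tilde f(y\mid x)$ and $\partial_y\tilde f(y\mid x)$ near their targets. After a change of variable, $|\tilde D-D|$ is bounded by $C|\Delta(x)|$ plus $C$ times the $L_1$ error of $\tilde f$ on a fixed interval. Markov's inequality and truncation give the second claim.

For the third, repeat the first argument with $r_3$ in place of $r_1$, noting that $\mu$ has Hölder exponents $\gamma$. By (3) there is an additional conditional mean of order $|D(Z_i)-\tilde D||\Delta_i|+|\Delta_i|^2$. Since $D(\cdot)$ is Hölder continuous, its expectation on the window is $\ll r$ by Cauchy-Schwarz. ■

**Lemma 3** *Fix $s$, $\epsilon>0$ and a finite set $F\subset C_c^\infty$. There are a box $Q$ and a linear operator $\mathcal T$ on $L_2(Q)$, with values extended by zero, having the following properties.*

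*(i) $\mathcal T$ has norm at most one and annihilates $\Pi_s$. For continuous $u$, $u(0)-\mathcal Tu(0)=\int_Qk_0u$, where $\|k_0\|_2\le\epsilon$.*

*(ii) For functions on any box containing $Q$, $N_l(\mathcal Tu)\le N_l(u)+\epsilon N(u)$ and*

$$N_l(u_0-\mathcal Tu_0+\mathcal Tu)\le\max\{N_l(u_0),N_l(u)\}+\epsilon\{N(u_0)+N(u)\}.$$

*(iii) $N(u-\mathcal Tu)\le\epsilon$ for $u\in F$.*

**Proof.** For $j\le J$ let $M_j=M4^{j\max s_l}$ and $Q_j=\prod_l[-M_j^{1/s_l},M_j^{1/s_l}]$. Let $\chi_j$ be rescalings of one smooth function with values in $[0,1]$, supported inside $Q_j$ and equal to one near $\frac12Q_j$. Let $P_j$ be the $L_2(Q_j)$ projection on $\Pi_s$. Set $Q=Q_J$ and

$$\mathcal T_ju=\chi_j(u-P_ju),\qquad\mathcal T=J^{-1}\sum_{j=1}^J\mathcal T_j.$$

Each $\mathcal T_j$ is a contraction, and $u\mapsto P_ju(0)$ has norm $C\operatorname{vol}(Q_j)^{-1/2}$. This gives (i) for large $M$. For $u\in F$ and large $M$, the function $u-\mathcal T_ju=\chi_jP_ju$ has seminorms at most $C\sup|u|/M_j$. This gives (iii).

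For (ii), rescaling to the unit box and Leibniz's rule show that

$$N_l(\mathcal T_ju)\le CN(u),\qquad|\partial_l^{\underline s_l}\mathcal T_ju|\le CN(u)M_j^{1-\underline s_l/s_l}.$$

Fix $t,t'$ differing only in coordinate $l$, and let $\nabla$ be the signed difference quotient in the definition of $N_l$. There are four kinds of index $j$.

- Both points lie in $\frac12Q_j$. Then $\nabla\mathcal T_ju=\nabla u$.
- Both lie outside $Q_j$. Then $\nabla\mathcal T_ju=0$.
- One lies in $Q_j\setminus\frac12Q_j$. These shells are disjoint, so there are at most two such indices, each contributing at most $CN(u)$.
- One lies in $\frac12Q_j$ and the other outside $Q_j$. Then $M_j^{1/s_l}\le2|t-t'|$ and $|\nabla\mathcal T_ju|\le CN(u)(M_j^{1/s_l}/|t-t'|)^{s_l-\underline s_l}$. These bounds form a geometric series with sum at most $CN(u)$.

Hence $|\nabla\mathcal Tu-\varpi\nabla u|\le CN(u)/J$, where $\varpi\in[0,1]$ is the fraction of indices of the first kind. Since $\varpi$ does not depend on $u$, both inequalities follow for large $J$. ■

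For a finite $F\subset\mathcal U$, let $R_F$ be the minimax risk in (2) over $F$.

**Lemma 4** *If $P$ is regular, then $R(P)=\sup_FR_F$ and $\inf\bar R\le R(P)$. Further, $\ell(P)=\sup\{\Lambda(v):v\in\mathcal U,\|v\|\le\delta\}$ and $\inf\bar\ell\le\ell(P)$. The infima are over rules and functions $\psi$.*

**Proof.** We begin with two reductions. Let $\psi$ tend to $\mathcal I^{-1}G(\cdot\mid z)/g(\cdot\mid z)$ in $L_2(g(\cdot\mid z))$. Integration by parts gives $D=\int\psi G^\top\to I$, and $\mu(z)\to\mathcal I^{-1}\int G=0$. So $\Omega\to\mathcal I^{-1}$, and by continuity we may evaluate rules in (2) itself.

Next, we may allow kernels and contrasts in $L_2(Q)$. They can be approximated in $L_2(Q)$ by $C_c^\infty$ functions with the same polynomial moments. The error then changes uniformly little, because $v$ is within a bounded distance of the polynomials.

Apply Lemma 3 to each step, with the same operator for all components of $u$. The resulting $\mathcal T$ is a contraction for $\|\cdot\|$. We can arrange that $\mathcal S=\mathcal T/(1+\epsilon)$ preserves the Hölder bounds. The functions $\mathcal Sv$ have a common compact support and form a precompact set in the uniform norm. Their mollifications belong to $\mathcal U$. Also,

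$$\Lambda(v)=(1+\epsilon)\Lambda(\mathcal Sv)+\Lambda(v-\mathcal Tv).\tag{4}$$

By Lemma 3(i), the kernels $k_0$ reproduce polynomials and estimate the last term without bias, with standard deviation $O(\epsilon)$. Write $\mathbb Y(v')$ for the linear statistic with mean $\langle v',v\rangle$ and variance $\|v'\|^2$.

*Risk.* Choose a finite $F\subset\mathcal U$ which approximates every $\mathcal Sv$ in both $\|\cdot\|$ and $\Lambda$. The vector $(\mathbb Y(v'))_{v'\in F}$ is sufficient for $F$. Some bounded Lipschitz function of it and of an independent uniform variable has risk at most $R_F+\epsilon$ on $F$. Its range can be confined to an interval which does not grow as $F$ is refined. Total variation in (2) is bounded by the distance in $\|\cdot\|$. So for fine $F$, the risk at every $\mathcal Sv$ is at most $R_F+2\epsilon$.

Under $v$, the vector $(\mathbb Y(\mathcal S^*v'))_{v'\in F}$ has the mean which the sufficient statistic has under $\mathcal Sv$. Its covariance is no larger, because $\mathcal S$ is a contraction. Adding independent normal noise makes the two laws equal. This vector is built from contrasts, since $\mathcal S$ annihilates polynomials.

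By (4) we obtain a rule whose error is $1+\epsilon$ times an error of risk at most $R_F+2\epsilon$, plus a centered normal variable with standard deviation $O(\epsilon)$. Let $\epsilon\to0$. For power loss use Minkowski's inequality. For bounded loss use the fact that $\mathcal L((1+\epsilon)t+t')\to\mathcal L(t)$ uniformly in $t$ as $(\epsilon,t')\to0$. The infimum of the maximal risks of rules is thus at most $\sup_FR_F$. It is at least $R(P)$, and $R(P)\ge\sup_FR_F$. This proves the first two claims.

*Intervals.* For an active step, the map $u\mapsto Mu(\cdot/M^{1/s})$ preserves the seminorms. It multiplies $u(0)$ by $M$ and the squared norm by $M^A$. The supremum in the lemma is therefore

$$\delta^{2/A}\max_{0\le t\le1}\{c_1t^{1/A}+c_2(1-t)^{1/A}\}=\ell(P),$$

by Hölder's inequality. It is finite because $|u(0)|\le C(\|u\|_2+N(u))$.

In $L_2\times R$, the convex set $\{(v,\Lambda(v)):v\in\mathcal U\}$ misses the open convex set $\{\|v\|<\delta\}\times(\ell(P),\infty)$. A separating functional has a nonzero last coordinate, since $0\in\mathcal U$. Normalizing it and using symmetry gives $v^*\in L_2$ with

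$$|\Lambda(v)-\langle v^*,v\rangle|\le\ell(P)-\delta\|v^*\|\qquad(v\in\mathcal U).$$

By mollification this holds for each $\mathcal Sv$. Estimate the first term of (4) by $\mathbb Y(\mathcal T^*v^*)$. The total bias is at most $(1+\epsilon)(\ell(P)-\delta\|v^*\|)$, and the standard deviation is at most $\|v^*\|+O(\epsilon)$.

Finally, absorb the contrasts into the kernels. A step 1 contrast $k_1$ adds $\lambda k_1^\top/|\lambda|^2$ to $W$, and a step 2 contrast $k_2$ adds $\sigma k_2$ to $K$. If $\lambda=0$, the first component of $v^*$ can be dropped. Hence $\inf\bar\ell\le\ell(P)$. ■

**Proof of Theorem 1.** Divide the two systems in (1) by $n\bar h$ and $n\bar b$. Their matrices have means $pI+o(1)$ and $p_ZI+o(1)$, and variances $\ll1$ by Lemma 1. Their inverses are therefore bounded outside an event of probability $\ll1$.

*Replacing $\hat\theta$.* By (3),

$$|E_X^\circ(V_{1i}-V_{1i}^*)|\le C\{|D(Z_i)-\tilde D||\Delta_i|+|\Delta_i|^2+|\tilde\mu(Z_i)-\mu(Z_i)|\}.$$

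The moment bound gives

$$E_X^\circ|V_{1i}-V_{1i}^*|^2\le C\{|\Delta_i|^2+|\tilde D-D|^2+|\tilde\mu(Z_i)-\mu(Z_i)|^2\}.$$

On the window of $\mathbf W$, Lemma 2 shows that these have expectations $\ll r$ and $\ll1$. By Lemma 1, $(n\bar h)^{-1}\sum\mathbf W(U_{1i})(V_{1i}-V_{1i}^*)$ has $L_1$ norm $\ll r$. Thus $\hat\theta=\theta^*+o_p(r)$.

*Replacing $\hat g$.* Under $E_X^\circ$, the density of $\tilde e_i$ is $g_{\Delta_i}(\cdot\mid Z_i)$, where

$$g_\Delta(t\mid\zeta)=\frac1{1+\Delta^{(2)}}\,g\Big(\frac{t-\Delta^{(1)}}{1+\Delta^{(2)}}\,\Big|\,\zeta\Big).$$

Here superscripts denote components, $\Delta^{(2)}=0$ if $k=1$, and $1+\Delta^{(2)}$ is bounded below. The gradient in $(t,\Delta)$ is $\omega$-Hölder in all arguments on the relevant compact set. At $t=e$, $\Delta=0$, $\zeta=z$ it equals $(g'(e\mid z),G)$.

Put $H=g'(e\mid z)(\tilde e-e)$ and $\bar\Delta=|\Delta(\xi)|+|\Delta(x)|$. For bounded $t$ and bounded $(\zeta-z)/b$,

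$$g_{\Delta(\xi)}(\tilde e+b_0t\mid\zeta)=g(e+b_0t\mid\zeta)+H+G^\top\Delta(\xi)+O(\bar\Delta^{1+\omega}+n^{-c}\bar\Delta).\tag{5}$$

Let $F_i=V_{2i}-V_{2i}^*-H\int\mathbf K(t,U_{2i})dt$. By (3) and (5), with $\xi=X_i$,

$$|E_X^\circ F_i|\le C\bar\Delta(\bar\Delta^\omega+n^{-c}+|\tilde G-G|),$$

which has expectation $\ll r$. The two kernel terms in $F_i$ vanish outside an event of conditional probability $O(b_0)$. On that event $e_i$ is bounded, so their arguments differ by at most $C\bar\Delta/b_0$. Hence

$$E_X^\circ|F_i|^2\le Cb_0^{-1}\min(1,\bar\Delta^2/b_0^2)+C.$$

By Lemma 1, the centered part of $(n\bar b)^{-1}\sum F_i$ has second moment

$$\preceq r_2^2\{\min(1,r^2/b_0^2)+b_0\}\ll r^2.$$

The last step holds because either $r=r_2\ll b_0$ or $r_2\ll r$. Since (1) reproduces constants, $\hat g=g^*+H+o_p(r)$.

At $\xi=x$ and $t=0$, the left side of (5) is $\tilde\sigma f$. Therefore

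$$\tilde\sigma(\hat f-f)=(\hat g-H-g)+\tilde\sigma^{-1}\tilde G^\top(\hat\theta-\theta(x))+(\tilde G-G)^\top\Delta(x)+O(\bar\Delta^{1+\omega}+n^{-c}\bar\Delta).\tag{6}$$

The last two terms have $L_1$ norm $\ll r$. It remains to analyze $\theta^*$ and $g^*$.

*Normal approximation.* Let $K_i=K((e_i-e)/b_0,U_{2i})$ and

$$S_{1i}=\frac{r_1}pW(U_{1i})\sigma(X_i)\phi(e_i,Z_i),\qquad S_{2i}=\frac{r_2}{p_Z}\{K_i-E(K_i\mid X_i)\}.$$

Both have mean zero. By continuity and the moment bound,

$$nES_{1i}S_{1i}^\top=\frac{\sigma^2}p\int W\Omega W^\top+o(1),\qquad nES_{2i}^2=\frac g{p_Z}\int K^2+o(1).$$

Conditioning on $X_i$ gives $nE|S_{1i}S_{2i}|\le Cnr_1r_2b_0(\bar h\bar b)^{1/2}=Cb_0^{1/2}$.

Under (d)(i) all lagged covariances vanish. Under (d)(ii), let $E_{1i}$ be the event that $U_{1i}$ is in the support of $W$, and let $E_{2i}=\{K_i\ne0\}$. Then $P(E_{li})\le C/(nr_l^2)$. If $l=l'$ or $r_1=r_2$, condition (ii) gives

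$$nr_lr_{l'}P(E_{l0}\cap E_{l'j})\ll1\qquad\text{uniformly in }j\ge1.$$

Remove from $S_{1i}$ the part where $|\phi|>n^\eta$, and from $S_{2i}$ the conditional mean term. The removed parts have second moments $\ll1/n$. What remains is bounded by $Cr_ln^\eta1(E_{li})$. For small $\eta$, Cauchy-Schwarz gives $nE|S_{l0}||S_{l'j}|\ll1$. Use this up to a sufficiently small power of $n$, and Davydov's inequality afterwards. It follows that $n\sum_{j\ge1}|\operatorname{cov}(S_{l0},S_{l'j})|\to0$ in these cases.

Divide the main block into alternating stretches of lengths $n^{2\eta}$ and $n^\eta$. The covariance bound makes the short stretches negligible. The Volkonskii-Rozanov inequality lets us treat the long ones as independent. Since $E|S_{li}|^{2+\nu/2}\le Cr^{\nu/2}/n$, Minkowski's inequality verifies Lyapunov's condition for small $\eta$.

The sums for the active steps are thus jointly asymptotically normal, with independence between steps. This holds along every sequence in $\mathcal P$ on which the variances converge, and hence uniformly. It also holds jointly for finitely many kernels. The corresponding sums for all rows of $\mathbf W$ and $\mathbf K$ have bounded variance, whether or not the step is active.

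Put $u_0(t)=\theta(x+ht)/r_1$ and $w_0(t_0,t)=g(e+b_0t_0\mid z+bt)/r_2$. These satisfy the same Hölder bounds as $\theta$ and $g$. As (1) reproduces polynomials, we may subtract polynomials which make them bounded on the supports. Lemma 1 then yields

$$\theta^*/r_1=\int Wu_0+\sum_iS_{1i}+o_p(1),\qquad g^*/r_2=\int Kw_0+\sum_iS_{2i}+o_p(1).\tag{7}$$

The same subtraction shows that the biases are bounded. Together (6) and (7) prove the theorem.

Outside the event excluded at the start, every term in (6) has $L_1$ norm $O(r)$. We record the consequence

$$\Pr(|\hat f-f|>tr)\le C/t+Cn^{-c}.\tag{8}$$

■

**Proof of Theorem 2.** *(a)* By Lemma 4 it suffices to obtain the bound $R_F$ for each finite $F\subset\mathcal U$. Estimates can be projected on the range of the targets, so the loss is effectively bounded. Shrinking $F$ by a factor close to one changes $R_F$ arbitrarily little. We may therefore assume that its Hölder bounds are strict.

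Let $v_0=(u_0,w_0)$ be as in (7), and take $\mathcal T$ from Lemma 3. For $v\in F$ put $(u_n,w_n)=v-\mathcal Tv_0$. The functions $-\mathcal Tv_0$ are bounded and equicontinuous, with fixed support. Every subsequence therefore has a further subsequence along which they converge uniformly to some $\bar v$. We work along such a subsequence.

Choose $\varphi_0,\dots,\varphi_k\in C_c^\infty$, supported in a compact interval around $e$ on which $g(\cdot\mid z)>0$, with $\int t^i\varphi_j=1(i=j)$ for $0\le i\le k$. Define

$$\theta_n(\xi)=\theta(\xi)+ru_n\Big(\frac{\xi-x}h\Big),\qquad d_n(t,\zeta)=rw_n\Big(\frac{t-e}{b_0},\frac{\zeta-z}b\Big),$$

$$g_n(t\mid\zeta)=g(t\mid\zeta)+d_n(t,\zeta)-\sum_{j=0}^k\varphi_j(t)\int t_0^j\,d_n(t_0,\zeta)dt_0.$$

An inactive component is not perturbed. The design and the law outside $\mathcal X$ are unchanged, and the observations remain independent.

The last sum preserves total mass and the moment restrictions. Its size is $O(rb_0)$ and its seminorms are $O(b_0)$. By Lemma 3(ii) and (iii), with a small enough tolerance, $v_0-\mathcal Tv_0+v$ satisfies the Hölder bounds with slack. Also $g_n\ge0$ for large $n$. The perturbed laws thus belong to $\mathcal P_\epsilon(P)$.

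Changing $\theta$ moves $e$ by $O(r)$, which is $o(b_0)$ if step 2 is active. By equicontinuity,

$$f_n(y\mid x)=f+r\Lambda(v+\bar v)+o(r).\tag{9}$$

Let $\mathbb U_\theta$ be the $L_2$ isometry $\varphi\mapsto\sigma^{-1/2}\varphi((\cdot-m)/\sigma)$. For each $\xi$,

$$\sqrt{f_n}-\sqrt f=(\mathbb U_{\theta_n}-\mathbb U_\theta)\sqrt g+\mathbb U_\theta(\sqrt{g_n}-\sqrt g)+(\mathbb U_{\theta_n}-\mathbb U_\theta)(\sqrt{g_n}-\sqrt g).$$

The last term occurs only if both steps are active. Its squared norm, averaged over $X_i$, is $O(\bar hr^2b_0)=o(1/n)$. In the second term, $\sqrt{g_n}-\sqrt g=(1+O(r))(g_n-g)/(2\sqrt g)$.

For the first term we use Bickel et al. (1993, Proposition 2.1.1). It states that a density which is continuously differentiable in its parameter, with finite, nonsingular and continuous information, has a square root which is continuously differentiable in $L_2$. Here the derivative is $\mathbb U_\theta(G/\sqrt g)/(2\sigma)$, which by regularity is jointly continuous in $(\theta,\zeta)$. Hence $\sqrt{f_n}=\sqrt f(1+s_n/2)+o(n^{-1/2})$ in $L_2$, where

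$$s_n=\frac{r\,u_n(U_{1i})^\top G(e_i\mid Z_i)}{\sigma(X_i)g(e_i\mid Z_i)}+\frac{(g_n-g)(e_i\mid Z_i)}{g(e_i\mid Z_i)}.$$

Both terms have mean zero, and their cross moment is $O(b_0/n)$. A change of variables gives $nEs_n^2\to\|v+\bar v\|^2$, and likewise for inner products between members of $F$. Lindeberg's condition holds. Indeed, the second term is $O(r)$, and regularity makes $|G/g|^2$ uniformly integrable under $g(\cdot\mid\zeta)$ as $\zeta\to z$.

Expanding the logarithm, as in the proof of Theorem 7.2 of van der Vaart (1998), the log likelihood ratio is the sample sum of $s_n$ minus $\|v+\bar v\|^2/2$, up to $o_p(1)$. These sums are jointly asymptotically normal. The experiments therefore converge to (2) restricted to $F+\bar v$, whose minimax risk is $R_F$ by translation.

For convergent experiments with a finite parameter set, the lower limit of the minimax risks is at least the minimax risk of the limit (Le Cam, 1986, Chapter 7). With (9), this proves (a).

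*(b)* Differences between versions of $\hat g$ cancel $H$. So by the joint form of (7), the normalized error of a sample rule equals a function of the main block and $\Xi$, up to $o_p(1)$. Its law is uniformly approximated by that of the Gaussian rule under the signal $v_0$, with $\Omega$ in place of $\mathcal I^{-1}$.

The vector $(\lambda,\sigma,p,p_Z,g,\Omega)$ can be estimated from the first block with uniform consistency. Use $\tilde\theta$, $\tilde f$, $\tilde G$ and kernel estimators of $p$ and $p_Z$. For $\Omega$, integrate over a slowly growing interval, the tails being uniformly small by Assumption 1(b).

Fix $J$ and select as in Section 7. By mixing, the selected index is asymptotically independent of the main block. For bounded loss, the selected estimator $\check f_J$ therefore satisfies

$$\limsup_n\sup_{\mathcal P}\Big\{E\mathcal L\big((\check f_J-f)/r\big)-\min_{j\le J}\bar R_j\Big\}\le1/J.\tag{10}$$

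For power loss we add the usual median safeguard. Compute $\hat f$, truncated to $[0,C_0^2]$, on $2J'+1$ stretches whose lengths and gaps are proportional to $n$. By (8), each normalized error exceeds $t\ge1$ with probability at most $Ct^{-c}$, since only $t\le C/r$ matters. The normalized error of their median $\bar f$ exceeds $t$ with probability at most $C_{J'}t^{-c(J'+1)}$, plus a mixing term smaller than every power of $n$. For a large fixed $J'$, $(\bar f-f)/r$ has bounded moments of order $2\kappa+2$.

Project $\check f_J$ on $[\bar f-Mr,\bar f+Mr]$. If both normalized errors are at most $M/2$, nothing changes and the loss is bounded. The complementary event has limiting probability $O(M^{-2\kappa-2})$, because the Gaussian rules have all moments. On it the new normalized error is at most $M+|\bar f-f|/r$. By Cauchy-Schwarz its contribution to the risk is $O(1/M)$. So (10) holds for large $M=M_J$.

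Let $J=J_n\to\infty$ so slowly that the supremum in (10) has upper limit at most zero, and call the resulting estimator $\check f$. For each $j$, its limiting risk on $\mathcal P_\epsilon(P)$ is at most $\sup_{\mathcal P_\epsilon(P)}\bar R_j$. This tends to $\bar R_j(P)$ as $\epsilon\to0$. Take the infimum over $j$, and apply Lemma 4 and part (a). ■

**Proof of Theorem 3.** *(a)* By Lemma 4 there is $v\in\mathcal U$ with strict Hölder bounds, $\|v\|<\delta$ and $\Lambda(v)>\ell'$. Apply the construction in the proof of Theorem 2(a) to $F=\{v,-v\}$. By (9), the two targets eventually differ by more than $2r\ell'$.

Comparing $T_n$ with their midpoint gives a test. Each of its error probabilities is at most the corresponding $\operatorname{err}(T_n,\ell')$. The limiting signals are $2\|v\|$ apart. By the Neyman-Pearson lemma, the larger error probability has lower limit at least $\Pr(N(0,1)>\|v\|)>\tau$.

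*(b)* Fix $J$, select the pair with the smallest estimated $\bar\ell$, and let $\hat\ell$ be this estimate plus $1/J$. By Theorem 1, each candidate satisfies

$$\operatorname{err}\big(\hat f,\bar\ell_j+1/(2J)\big)\le\tau+o(1)$$

uniformly. As in the proof of Theorem 2(b), the estimated criteria are uniformly consistent and the selected index is asymptotically independent of the main block. Hence $\sup_{\mathcal P}\operatorname{err}(\hat f,\hat\ell)\le\tau+o(1)$.

Let $J_n\to\infty$ slowly enough to preserve this bound and the uniform consistency of all $J_n$ criteria. If $\ell'>\ell(P)$, Lemma 4 gives an index $j$ with $\bar\ell_j(P)<\ell'$. By continuity this inequality holds with slack on a neighborhood of $P$. On that neighborhood, $\Pr(\hat\ell\le\ell')\to1$ uniformly. ■
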